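# Strongly Copositive Linear Operators in Hilbert Spaces Are Monotone up to a Workless Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mixed generalized complementarity problem couples a copositive mapping with a monotone, positively homogeneous bifunction. We ask whether the bifunction can be chosen to make the whole problem monotone. For a strongly copositive bounded linear operator on a closed convex cone in a separable Hilbert space, it always can, but not always with a uniform Lipschitz bound. Our main theorem restores the bound when the added term need not itself be monotone. Let $T$ be a linear operator of norm at most one that is copositive on a closed convex cone $K$ in any Hilbert space, and let $0<\varepsilon\le1$. Then $T+\varepsilon I+A$ is monotone on $K$ for some positively homogeneous mapping $A$ with $\langle Ax,x\rangle=0$, whose Lipschitz constant is bounded in terms of $\varepsilon$ alone. The proof is nonconstructive.

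**Keywords:** complementarity problem; copositive mapping; monotone bifunction; Tikhonov regularization; dimension-free estimate

**MSC:** 47H05; 47J20; 90C33

## 1. Introduction

The theory of complementarity problems over general cones, developed by Karamardian [1] and Saigal [2], relies on two kinds of positivity. Monotonicity compares any two points of the cone, and its strong form gives uniqueness and stability. Copositivity compares a point only with the origin, and is used mainly to prove existence.

The classical links between the two notions are linear. A symmetric copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative one, by Diananda [3], but this fails from order five onward [4]. Loewy and Schneider [5] obtained an analogous decomposition for the Lorentz cone. These results concern particular cones, and they reach a monotone operator by changing the quadratic form.

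Recently, Mohapatra, Sahu, and Pany [6], extending Sahu et al. [7], studied complementarity problems containing both a mapping $F$ and a bifunction $\Phi$. They proved existence when $F$ is strongly copositive and pseudomonotone in the sense of Brézis, under continuity assumptions, and treated copositive mappings by Tikhonov regularization. Their hypotheses force $\Phi(x,tx)=0$ for all $t\ge0$. Thus $\Phi$ is invisible to copositivity, although it can affect monotonicity. This suggests a question that we have not found in the literature: *can $\Phi$ be chosen so that a copositive problem becomes monotone?*

We answer this question for bounded linear operators $T$ in Hilbert spaces. In a separable space, $T$ is strongly copositive on a closed convex cone if and only if some $\Phi$ satisfying the hypotheses of [6] makes the problem strongly monotone (Theorem 1). On some cones, no such $\Phi$ has a uniform Lipschitz bound (Theorem 2). Our main result, Theorem 3, shows that the obstruction disappears on every cone once $\Phi$ itself is not required to be monotone. In particular, every strongly copositive bounded quadratic form equals $\langle Gx,x\rangle$ on the cone for some strongly monotone Lipschitz mapping $G$, with constants independent of the cone and the dimension.

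Section 2 contains definitions and two known results. Section 3 treats bifunctions satisfying all the hypotheses of [6]. Section 4 proves the dimension-free theorem, and Section 5 discusses its limitations.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $K\ne\{0\}$ is a closed convex cone in $H$, and $K^*=\{p:\langle p,x\rangle\ge0\ \forall x\in K\}$. All linear operators are bounded. For self-adjoint operators, $S\preceq D$ means that $D-S$ is positive semidefinite.

**Definition 1** ([6]). Given $F:K\to H$ and $\Phi:K\times K\to\mathbb R$, the mixed generalized complementarity problem (MGCP) asks for $x\in K$ such that
$$\langle Fx,y\rangle+\Phi(x,y)\ge0\quad\forall y\in K,\qquad\langle Fx,x\rangle=0.\tag{1}$$

**Definition 2.** We call $\Phi$ *admissible* if it satisfies the hypotheses used in [6]:

(i) $\Phi(x,x)=0$ and $\Phi(tx,y)=t\Phi(x,y)$ for $t\ge0$;

(ii) $\Phi(x,\cdot)$ is convex and lower semicontinuous;

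(iii) $\Phi(\cdot,y)$ is continuous on the convex hull of each finite subset of $K$;

(iv) $\Phi$ is monotone, that is, $\Phi(x,y)+\Phi(y,x)\le0$.

We call $\Phi$ *controlled* if, for some $L$, we have $|\Phi(x,y)-\Phi(x,y')|\le L\|x\|\|y-y'\|$ for all $x,y,y'\in K$.

**Definition 3.** A linear operator $T$ is *copositive* on $K$ if $\langle Tx,x\rangle\ge0$ on $K$. It is *strongly copositive* with constant $\alpha>0$ if $T-\alpha I$ is copositive. The pair $(F,\Phi)$ is *$\alpha$-monotone* if
$$\langle Fx-Fy,x-y\rangle-\Phi(x,y)-\Phi(y,x)\ge\alpha\|x-y\|^2\quad\forall x,y\in K.\tag{2}$$
The pair is *monotone* if (2) holds with $\alpha=0$, and *strongly monotone* if it holds with some $\alpha>0$.

For a strongly monotone pair, (1) has at most one solution, as one sees by testing two solutions against each other.

**Definition 4.** A mapping $A:K\to H$ is *workless* if $A(tx)=tAx$ and $\langle Ax,x\rangle=0$ for all $x\in K$ and $t\ge0$. We write $\Phi_A(x,y)=\langle Ax,y\rangle$.

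**Remark 1.** If $\Phi$ is admissible, then $\Phi(x,tx)=t^{-1}\Phi(tx,tx)=0$ for $t>0$. Convexity gives $\Phi(x,0)\ge0$, and then (iv) gives $\Phi(x,0)=0$.

If $A$ is workless, then
$$-\Phi_A(x,y)-\Phi_A(y,x)=\langle Ax-Ay,x-y\rangle.\tag{3}$$
Hence $(F,\Phi_A)$ is monotone exactly when the mapping $F+A$ is. If $A$ is also Lipschitz, then $\Phi_A$ is controlled and satisfies (i)–(iii). For a linear workless $A$, both sides of (3) vanish, so a useful correction must be nonlinear.

A set $\Gamma\subset H\times H$ is monotone if $\langle p-p',x-x'\rangle\ge0$ for all $(x,p),(x',p')\in\Gamma$.

**Proposition 1** (Debrunner–Flor; see [8], Chapter 21). *Let $\Gamma\subset K\times H$ be nonempty and monotone, and let $\mu>0$. For every $x\in H$, there is $(z,p)\in K\times H$ such that $x=z+\mu p$ and $\Gamma\cup\{(z,p)\}$ is monotone.*

**Proposition 2** ([9]). *There are finite 3-regular graphs of arbitrarily large girth.*

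By passing to the bipartite double cover, we may take these graphs to be bipartite.

## 3. Admissible Corrections in Separable Hilbert Spaces

We begin with an explicit bifunction. It comes from applying the homogenization of Andersen and Ye [10] to the identity mapping on a base of the cone.

**Lemma 1.** *Suppose $\langle f,x\rangle>0$ for all $x\in K\setminus\{0\}$. Let $F:K\to H$ be $\ell$-Lipschitz, and suppose that, for some $\alpha>0$,*
$$\langle F(ru)-F(su),u\rangle\ge\alpha(r-s)$$
*for all unit vectors $u\in K$ and all $r\ge s\ge0$. Put $c=4\ell^2/\alpha$, $\Phi(0,y)=0$, and*
$$\Phi(x,y)=c\left(\langle x,y\rangle-\|x\|^2\frac{\langle f,y\rangle}{\langle f,x\rangle}\right)\qquad(x\ne0).\tag{4}$$
*Then $\Phi$ is admissible and $(F,\Phi)$ is $\alpha/4$-monotone.*

**Proof.** Conditions (i) and (ii) are clear. On the convex hull of a finite subset of $K$, we have $\|x\|\le M\langle f,x\rangle$ for some $M$. This gives continuity at the origin, and hence (iii).

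Write $x=ru$ and $y=sv$, where $u,v\in K$ are unit vectors and, without loss of generality, $r\ge s\ge0$. Put $a=r-s$ and $b=s\|u-v\|$. The arithmetic–geometric mean inequality gives
$$-\Phi(x,y)-\Phi(y,x)\ge2c\big(\|x\|\|y\|-\langle x,y\rangle\big)=crs\|u-v\|^2\ge cb^2,$$
which proves (iv). Inserting the intermediate point $su$, we obtain
$$\langle Fx-Fy,x-y\rangle\ge\alpha a^2-2\ell ab-\ell b^2\ge\frac\alpha2a^2-\left(\frac{2\ell^2}\alpha+\ell\right)b^2.$$
Since $\alpha\le\ell$, the left side of (2) is at least $\frac\alpha2(a^2+b^2)\ge\frac\alpha4\|x-y\|^2$. □

**Theorem 1.** *Let $H$ be separable. A linear operator $T$ is strongly copositive on $K$ if and only if $(T,\Phi)$ is strongly monotone for some admissible $\Phi$.*

**Proof.** If such a $\Phi$ exists, take $y=0$ in (2) and use Remark 1.

Conversely, let $T$ be strongly copositive with constant $\alpha$. Only the form $Q(x)=\langle Tx,x\rangle$ enters (2), so we may assume that $T$ is self-adjoint. This form is coercive on the closed subspace $N=K\cap(-K)$. By the Lax–Milgram theorem, there is a bounded projection $\Pi$ onto $N$ with $T(x-\Pi x)\perp N$ for all $x$. With $E=I-\Pi$, we have $Q(x)=Q(\Pi x)+Q(Ex)$.

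The cone $K_0=E(K)=K\cap\ker\Pi$ is closed and pointed. Let $(f_k)$ be dense in the unit ball of $K_0^*$, and put $f=\sum_k2^{-k}f_k$. If $x\in K_0$ and $\langle f,x\rangle=0$, then $x\perp K_0^*$. It follows that $\pm x\in K_0$, so $x=0$.

Lemma 1 therefore provides an admissible $\Phi_0$ on $K_0$; if $K_0=\{0\}$, take $\Phi_0=0$. The bifunction $\Phi(x,y)=\Phi_0(Ex,Ey)$ is admissible on $K$. For $h=x-y$, the left side of (2) is at least
$$\alpha\|\Pi h\|^2+\frac\alpha4\|Eh\|^2\ge\frac\alpha5\|h\|^2.\qquad\square$$

The ratio $\|x\|/\langle f,x\rangle$ in (4) is unbounded on many cones, including $\ell^2_+$. We now show that, in general, no other choice of admissible bifunction is controlled either. We use the test vectors familiar from the Alon–Boppana bound [11]. Put $\kappa=1/(2\sqrt2)$ and $\rho=0.98$.

**Lemma 2.** *For each $\delta>0$, there are a finite 3-regular bipartite graph with vertex set $V$ and unit vectors $\xi_v\in\mathbb R^V_+$, $v\in V$, such that*
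$$\Big\|\kappa\sum_{v'\sim v}\xi_{v'}-\xi_v\Big\|\le\delta,\qquad\langle\xi_v,\xi_{v'}\rangle\le\rho\quad(v\ne v').$$

**Proof.** Choose an integer $R\ge2$ with $c=(1+3R/2)^{-1/2}\le\delta$, and a graph of girth greater than $4R+4$. Put $\xi_v(z)=c\,2^{-r/2}$ if $r=\operatorname{dist}(v,z)\le R$, and $\xi_v(z)=0$ otherwise. For $1\le r\le R+1$, the sphere of radius $r$ has $3\cdot2^{r-1}$ points. In particular, $\|\xi_v\|=1$.

The vector $\kappa\sum_{v'\sim v}\xi_{v'}-\xi_v$ is supported on the spheres of radii $0$, $R$, and $R+1$. Its squared norm is $c^2(\frac1{16}+\frac38+\frac38)\le\delta^2$.

If $\operatorname{dist}(v,v')>2R$, then $\xi_v$ and $\xi_{v'}$ have disjoint supports. Otherwise, $\xi_{v'}\le2^{-1/2}\xi_v$ at $v$ and on the two branches of depth $R$ that lead from $v$ away from $v'$. These points carry at least $2/3$ of $\|\xi_v\|^2$. Hence $\|\xi_v-\xi_{v'}\|^2\ge\frac23(1-2^{-1/2})^2>0.04$. □

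**Theorem 2.** *There are a pointed closed convex cone $K$ in a separable Hilbert space and a self-adjoint operator $T$ of norm one, strongly copositive on $K$ with constant $1/3$, such that $(T,\Phi)$ is not monotone for any controlled admissible $\Phi$.*

**Proof.** We proceed in two steps.

(a) We construct finite-dimensional pairs $(K_n,T_n)$, for $n\ge2$, with $T_n-\frac13I$ copositive on $K_n$.

(b) We show that the constant $L$ required on $K_n$ tends to infinity.

The Hilbert direct sum of these pairs then has the stated properties, since a controlled admissible bifunction restricts to each summand with the same $L$.

*Proof of (a).* Put $\theta=\pi/n$ and $\delta=(\frac32\rho^{n/3})^{1/2}$. Take the graph of Lemma 2, with sides $V_0$ and $V_1$. Define binary words indexed by $\mathbb Z_{2n}$ by
$$\beta(s)=1^s0^{n-s},\qquad\beta(n+s)=0^s1^{n-s}\qquad(0\le s\le n).$$
The Hamming distance between $\beta(s)$ and $\beta(s')$ equals the cyclic distance between $s$ and $s'$.

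Let $\mathcal I$ consist of the triples $i=(s,\mathbf v,\sigma)$ with $s\in\mathbb Z_{2n}$, $\mathbf v\in\prod_{k=1}^nV_{\beta_k(s)}$, and $\sigma=\pm1$. Put
$$\xi_{\mathbf v}=\xi_{v_1}\otimes\dots\otimes\xi_{v_n},\qquad y_{s,\sigma}=(\cos s\theta,\sin s\theta,\sigma/2),\qquad x_i=(\xi_{\mathbf v}\otimes y_{s,\sigma},\ \delta).$$
Then $\|x_i\|\le2$. The $x_i$ generate a closed pointed cone $K_n$. Let $T_n=(I\otimes\operatorname{diag}(1,1,-1))\oplus1$. For $j=(s',\mathbf v',\sigma')$,
$$\big\langle(T_n-\tfrac13I)x_i,x_j\big\rangle=\langle\xi_{\mathbf v},\xi_{\mathbf v'}\rangle\,\frac{2\cos((s-s')\theta)-\sigma\sigma'}3+\frac23\delta^2.$$
If the cyclic distance between $s$ and $s'$ is at most $n/3$, the first term is nonnegative. Otherwise, $\mathbf v$ and $\mathbf v'$ differ in more than $n/3$ places, and the first term is at least $-\rho^{n/3}$. The whole expression is nonnegative in both cases, which proves (a).

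*Proof of (b).* Define symmetric weights on $\mathcal I$ as follows. The words $\beta(s)$ and $\beta(s\pm1)$ differ in one position $k$. Join $(s,\mathbf v,\sigma)$, with weight $\kappa$, to the three triples $(s\pm1,\mathbf v',\sigma)$ obtained by replacing $v_k$ with a neighbor. Also join it to $(s,\mathbf v,-\sigma)$, with weight $\omega=1-\cos\theta$. All other weights $w_{ij}$ are zero, so each row has sum $W=6\kappa+\omega$.

With $\lambda=1+\cos\theta$, we have
$$y_{s+1,\sigma}+y_{s-1,\sigma}+\omega y_{s,-\sigma}=\lambda y_{s,\sigma},\qquad 0<W-\lambda<3.$$
By Lemma 2, $\sum_jw_{ij}x_j=\lambda x_i+r_i$ with $\|r_i\|\le6\delta$.

Let $\Phi$ be admissible and controlled with constant $L$. Convexity and Remark 1 give
$$\sum_jw_{ij}\Phi(x_i,x_j)\ge W\,\Phi\Big(x_i,\frac{\lambda x_i+r_i}W\Big)\ge-12L\delta.\tag{5}$$
Suppose that $(T_n,\Phi)$ is monotone. If $i$ and $j$ differ only in $\sigma$, then
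$$\Phi(x_i,x_j)+\Phi(x_j,x_i)\le\langle T_n(x_i-x_j),x_i-x_j\rangle=-1.$$
For all other pairs, the left side is nonpositive by (iv). Thus $\sum_{i,j}w_{ij}\Phi(x_i,x_j)\le-\omega|\mathcal I|/2$. Comparison with (5) yields $L\ge(1-\cos(\pi/n))/(24\delta)$. This tends to infinity, because $\delta$ decays exponentially in $n$. □

## 4. Lipschitz Corrections in Arbitrary Hilbert Spaces

We now drop condition (iv). The first lemma is a statement of Perron–Frobenius type. Its last step uses the functional calculus of operators lying between zero and the identity in a cone order, as in the theory of the ideal center [12]. The cone need not be pointed, and $S$ may have spectrum above $1$.

**Lemma 3.** *Let $\mathcal K$ be a closed convex cone in a real Hilbert space, and let $c>0$. Suppose that $S,D,B$ are self-adjoint and that:*

*(i) $0\preceq S\preceq D\preceq cI$;*

*(ii) $S$, $D$, and $cI-D$ map $\mathcal K$ into itself;*

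*(iii) $B$ is copositive on $\mathcal K$ and commutes with $S$ and $D$.*

*If $u\in\mathcal K$ and $Su=u$, then $\langle(D-I)u,Bu\rangle\ge0$.*

**Proof.** Put $J=\mathcal K\cap(u-\mathcal K)$. Each of $S$, $D/c$, and $I-D/c$ maps $J$ into itself. We claim that the orthogonal projection $\Pi$ onto $Y=\ker(S-I)$ does so as well.

For $z\in J$, $\theta>0$, and $n\ge1$,
$$S^ne^{-\theta S^n}z+(\sinh\theta)u=\sum_{k\text{ even}}\frac{\theta^k}{k!}S^{n(k+1)}z+\sum_{k\text{ odd}}\frac{\theta^k}{k!}\big(u-S^{n(k+1)}z\big)\in\mathcal K.$$
The functions $s^ne^{-\theta s^n}$ are bounded by $1/\theta$ on $[0,\infty)$. As $n\to\infty$, they tend to $e^{-\theta}$ at $s=1$ and to zero elsewhere. By the spectral theorem, $e^{-\theta}\Pi z+(\sinh\theta)u\in\mathcal K$. Letting $\theta\to0$ gives $\Pi z\in\mathcal K$. The same argument applied to $u-z$ proves the claim.

Let $M$ be the restriction of $\Pi D/c$ to $Y$. By (i), $c^{-1}I\preceq M\preceq I$. Both $M$ and $I-M$ preserve $J\cap Y$, so $M^k(I-M)^lu\in\mathcal K$ for all $k,l\ge0$.

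The Bernstein polynomials of $\psi(s)=\sqrt{\max(cs-1,0)}$ are nonnegative combinations of the products $s^k(1-s)^l$, and they converge uniformly to $\psi$ on $[0,1]$. Therefore $\psi(M)u\in\mathcal K$. Since $B$ commutes with $\Pi$ and $D$, and $\psi(M)^2=cM-I$,
$$0\le\langle\psi(M)u,B\psi(M)u\rangle=\langle(cM-I)u,Bu\rangle=\langle(D-I)u,Bu\rangle.\qquad\square$$

Write $T_\varepsilon=T+\varepsilon I$. The next inequality is the dual form of the main theorem. Similar dualities between monotone fields and nonnegative stresses are used by Connelly, Demaine, and Rote [13] and by Bołbotowski and Bouchitté [14].

**Lemma 4.** *For each $\varepsilon\in(0,1]$, there is $\Lambda_0(\varepsilon)\in(0,\infty)$ with the following property. Let $H$ and $K$ be arbitrary, and let $T$ be self-adjoint and copositive on $K$, with $\|T\|\le1$. Let $u_1,\dots,u_N\in K$ be distinct unit vectors, and let $(w_{ij})$ be symmetric and nonnegative with zero diagonal. Put $g_i=\langle T_\varepsilon u_i,u_i\rangle^{1/2}$ and*
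$$\Delta=\sum_{i,j}w_{ij}\big(\langle T_\varepsilon u_i,u_j\rangle-g_ig_j\big),\qquad\delta=\sum_i\operatorname{dist}\Big(\sum_jw_{ij}u_j,\ \mathbb Ru_i\Big).$$
*Then $\Delta\le\Lambda_0(\varepsilon)\delta$.*

**Proof.** We proceed in three steps.

(a) We bound $\Delta$ by means of a graph Laplacian.

(b) We replace the Laplacian, whose norm is not controlled, with a resolvent.

(c) We apply Lemma 3 to a limit of counterexamples.

*Proof of (a).* The case $w=0$ is trivial. After deleting zero rows and rescaling $w$, we may assume that the numbers
$$m_i=\frac12\sum_jw_{ij}\|u_i-u_j\|^2$$
are positive and sum to one. For scalar or $H$-valued functions on the index set, let $(\cdot,\cdot)$ and $\|\cdot\|_p$ denote the inner product of $L^2(m)$ and the norm of $L^p(m)$. The operator
$$(\mathcal Lz)_i=m_i^{-1}\sum_jw_{ij}(z_i-z_j)$$
is self-adjoint, with $(\mathcal Lz,z)=\frac12\sum_{i,j}w_{ij}\|z_i-z_j\|^2$. By the choice of $m$,
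$$\mathcal Lu=u+d,\qquad d_i\perp u_i,\qquad\|d\|_1=\delta.\tag{6}$$
Consequently,
$$\Delta=(\mathcal Lg,g)-(\mathcal Lu,T_\varepsilon u)\le(\mathcal Lg,g)-\|g\|_2^2+\delta.$$
Put $h_i=\langle T_{\varepsilon/2}u_i,u_i\rangle^{1/2}\in[\sqrt{\varepsilon/2},2]$. Since $g_i^2=h_i^2+\varepsilon/2$, we have $|g_i-g_j|\le|h_i-h_j|$. Hence
$$\Delta\le(\mathcal Lh,h)-\|h\|_2^2-\frac\varepsilon2+\delta.\tag{7}$$
Moreover, $|h_i^2-h_j^2|\le2\|u_i-u_j\|$. This gives the first of the following inequalities, and (7) then gives the second:
$$(h_i-h_j)^2\le\frac2\varepsilon\|u_i-u_j\|^2,\qquad\Delta\le\frac2\varepsilon+\delta.\tag{8}$$

*Proof of (b).* Multiply the identity
$$2h_i(h_i-h_j)=2\langle Tu_i,u_i-u_j\rangle-\langle T(u_i-u_j),u_i-u_j\rangle+(h_i-h_j)^2$$
by $w_{ij}/m_i$ and sum over $j$. By (6) and (8), we get $2h_i|(\mathcal Lh)_i|\le2(1+\|d_i\|)+2+4/\varepsilon$. Thus
$$|(\mathcal Lh)_i|\le C(1+\|d_i\|),\qquad C=6\varepsilon^{-3/2}.\tag{9}$$

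Put $t=\varepsilon/(4C^2)\le1$, $P=(I+t\mathcal L)^{-1}$, and $S=(1+t)P$. The operator $P$ is self-adjoint and positive definite. Its matrix is nonnegative by the maximum principle, and $P1=1$. It is therefore a contraction in both $L^\infty(m)$ and $L^1(m)$. By (6), $u-Su=tPd$, so
$$\|Su-u\|_2^2\le\|Su-u\|_\infty\|Su-u\|_1\le3\delta.\tag{10}$$

Let $\gamma=(Sh,h)-\|h\|_2^2$. From $h-Ph=tP\mathcal Lh$ and (9), we obtain
$$(\mathcal Lh,Ph)=\frac{\|h\|_2^2}{1+t}-\frac\gamma{t(1+t)}$$
and
$$(\mathcal Lh,h-Ph)\le C\|h-Ph\|_1+C\delta\|h-Ph\|_\infty\le tC^2(1+\delta)+2C\delta.$$
Substitution in (7) gives
$$\Delta\le-\frac\varepsilon4+(2+2C)\delta-\frac\gamma{t(1+t)}.\tag{11}$$

Let $D$ be multiplication by $(Sh)_i/h_i$. These numbers lie in $[0,c]$, where $c=6/\sqrt\varepsilon$, and
$$\gamma=\big((D-I)u,T_{\varepsilon/2}u\big).\tag{12}$$
Since $m_iS_{ij}=m_jS_{ji}\ge0$,
$$\big((D-S)z,z\big)=\frac12\sum_{i,j}m_iS_{ij}h_ih_j\Big\|\frac{z_i}{h_i}-\frac{z_j}{h_j}\Big\|^2\ge0.$$
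Let $B$ act on $L^2(m;H)$ by applying $T_{\varepsilon/2}$ to each value. It commutes with the scalar matrices $S$ and $D$. Hence $S,D,B$ satisfy (i)–(iii) of Lemma 3 for the cone of $K$-valued functions. The constants $C,t,c$ depend only on $\varepsilon$.

*Proof of (c).* If the lemma fails for some $\varepsilon$, there is a sequence of data with $\Delta_n>n\delta_n$. By (8), $\delta_n\to0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and form the ultraproduct of the spaces $L^2(m_n;H_n)$. This is the Hilbert space of bounded sequences, modulo null sequences, with inner product $\lim_{\mathcal U}(z_n,z_n')$; see [15]. Let $\mathcal K$ be the closure of the set of classes represented by $K_n$-valued functions.

The uniformly bounded operators $S_n,D_n,B_n$ induce operators $S,D,B$ on the ultraproduct, and (i)–(iii) of Lemma 3 pass to the limit. The functions $u$ of the successive data define an element of $\mathcal K$, which is fixed by $S$ because of (10). Lemma 3 and (12) give $\lim_{\mathcal U}\gamma_n\ge0$. By (11), $\lim_{\mathcal U}\Delta_n\le-\varepsilon/4$. This contradicts $\Delta_n>0$. □

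**Theorem 3.** *For each $\varepsilon\in(0,1]$, there is $L(\varepsilon)<\infty$ with the following property. Let $K$ be a closed convex cone in any real Hilbert space $H$, and let $T$ be a linear operator, copositive on $K$, with $\|T\|\le1$. Then there is a workless $L(\varepsilon)$-Lipschitz mapping $A:K\to H$ such that $T+\varepsilon I+A$ is monotone on $K$.*

**Proof.** We may replace $T$ with its self-adjoint part. It suffices to make $T+2\varepsilon I+A$ monotone, and then to replace $\varepsilon$ with $\varepsilon/2$. Put $\Lambda=\Lambda_0(\varepsilon)+2$. We prove the following.

(a) There is a monotone, positively homogeneous $G:K\to H$ with $\langle Gx,x\rangle=\langle T_\varepsilon x,x\rangle$ and $\|Gx\|\le\Lambda\|x\|$.

(b) The mapping $G$ can be regularized to produce $A$.

*Proof of (a).* For each unit vector $u\in K$, put $g(u)=\langle T_\varepsilon u,u\rangle^{1/2}$ and $Z_u=\{a\in u^\perp:\|a\|\le\Lambda_0\}$. We seek $a(u)\in Z_u$ such that
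$$\langle a(u),v\rangle+\langle a(v),u\rangle+2\langle T_\varepsilon u,v\rangle\le2g(u)g(v)\tag{13}$$
for all unit vectors $u,v\in K$. For $u=v$, this holds with equality.

Consider distinct $u_1,\dots,u_N$, and let $w$ range over the matrices of Lemma 4 whose entries sum to one. For each such $w$,
$$\min_{a_i\in Z_{u_i}}\sum_{i,j}w_{ij}\big(\langle a_i,u_j\rangle+\langle T_\varepsilon u_i,u_j\rangle-g_ig_j\big)=\Delta-\Lambda_0\delta\le0.$$
The $a_i$ may be restricted to the span of the $u_j$, so the finite-dimensional minimax theorem applies. It gives one choice of the $a_i$ for which the sum is nonpositive for every $w$. This proves (13) on each finite set. The sets $Z_u$ are weakly compact and the inequalities (13) are weakly closed. By Tychonoff's theorem, all of them can be satisfied at once.

Define $G(ru)=r(T_\varepsilon u+a(u))$ for $r\ge0$. By (13),
$$\langle G(ru)-G(sv),ru-sv\rangle\ge\big(rg(u)-sg(v)\big)^2\ge0,$$
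which proves (a).

*Proof of (b).* By Zorn's lemma, choose $\Gamma\subset K\times H$ maximal among the monotone sets that contain the graph of $G$ and are invariant under multiplication by nonnegative scalars.

If $(z,p)\in K\times H$ and $\Gamma\cup\{(z,p)\}$ is monotone, then $\langle z,p\rangle\ge0$, since $(0,0)\in\Gamma$. The whole ray through $(z,p)$ can then be added to $\Gamma$, so $(z,p)\in\Gamma$. Also, comparing $(z,p)\in\Gamma$ with $(sz,sGz)$ and letting $s\to1$ from both sides gives
$$\langle p,z\rangle=\langle T_\varepsilon z,z\rangle.\tag{14}$$

Put $\mu=\varepsilon/(23\Lambda^2)$. By Proposition 1, each $x\in K$ has a decomposition $x=z+\mu p$ with $(z,p)\in\Gamma$. For two such decompositions, monotonicity gives
$$\langle p-p',x-x'\rangle\ge\mu\|p-p'\|^2.\tag{15}$$
Thus $p=p(x)$ is unique, positively homogeneous, and $1/\mu$-Lipschitz. Comparing $(z,p)$ with $(x,Gx)$ gives $\|p\|\le\|Gx\|\le\Lambda\|x\|$. By (14),
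$$\langle T_\varepsilon x,x\rangle-\langle p,x\rangle=\mu b(x),\qquad b(x):=2\langle T_\varepsilon x,p\rangle-\langle(I+\mu T_\varepsilon)p,p\rangle.\tag{16}$$
We have $\|T_\varepsilon\|\le2\le\Lambda$ and $\|I+\mu T_\varepsilon\|\le3$. Hence $|b(x)|\le5\Lambda^2\|x\|^2$ and, for $\|x'\|\le\|x\|$,
$$|b(x)-b(x')|\le\|x\|\big(4\Lambda\|x-x'\|+8\Lambda\|p-p'\|\big).$$

Define $Rx=b(x)x/\|x\|^2$ for $x\ne0$, and $R0=0$. The identity
$$\Big\|\frac{x}{\|x\|^2}-\frac{x'}{\|x'\|^2}\Big\|=\frac{\|x-x'\|}{\|x\|\|x'\|}$$
and the preceding bounds give
$$\|Rx-Rx'\|\le7\Lambda^2\|x-x'\|+8\Lambda\|p-p'\|.\tag{17}$$
This also holds when $x'=0$.

Let $\widehat G=p+\mu R$ and $A=\widehat G-T_\varepsilon$. By (16), $A$ is workless. By (15) and (17), its Lipschitz constant is at most $\mu^{-1}+7\mu\Lambda^2+8\Lambda+2$, which depends only on $\varepsilon$. Finally,
$$\begin{aligned}\langle\widehat Gx-\widehat Gx',x-x'\rangle&\ge\mu\big(\|p-p'\|^2-8\Lambda\|p-p'\|\|x-x'\|-7\Lambda^2\|x-x'\|^2\big)\\&\ge-23\mu\Lambda^2\|x-x'\|^2=-\varepsilon\|x-x'\|^2.\end{aligned}$$
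Therefore $T+2\varepsilon I+A=\widehat G+\varepsilon I$ is monotone. □

**Corollary 1.** *Let $T$ be a linear operator on $H$.*

*(a) The number $\alpha_0=\inf\{\langle Tu,u\rangle:u\in K,\ \|u\|=1\}$ is the supremum of those $\alpha\in\mathbb R$ for which $(T,\Phi_A)$ is $\alpha$-monotone for some workless Lipschitz $A$.*

*(b) Let $T$ be strongly copositive with constant $\alpha$. There is a workless $A$, with Lipschitz constant at most $2\|T\|\,L(\alpha/(4\|T\|))$, such that the MGCP with $Fx=Tx+q$ and $\Phi=\Phi_A$ has exactly one solution $x(q)$ for every $q\in H$. Moreover, $\|x(q)-x(q')\|\le(2/\alpha)\|q-q'\|$.*

**Proof.** (a) Taking $y=0$ in (2) gives $\alpha\le\alpha_0$. If $T\ne0$, apply Theorem 3 to $(T-\alpha_0I)/(2\|T\|)$ to reach $\alpha=\alpha_0-2\|T\|\varepsilon$. If $T=0$, take $A=0$.

(b) Apply Theorem 3 to $(T-\alpha I)/(2\|T\|)$ with $\varepsilon=\alpha/(4\|T\|)$, and rescale. Then $T+A$ is strongly monotone with constant $\alpha/2$ and Lipschitz with some constant $\ell$. Since $A$ is workless, (1) is equivalent to
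$$x=P_K\big(x-\tau(Tx+Ax+q)\big),$$
where $P_K$ is the metric projection onto $K$ and $\tau>0$. For $\tau=\alpha/(2\ell^2)$, the right side is a contraction of $K$. The estimate follows by testing the solutions for $q$ and $q'$ against each other. □

**Remark 2.** Theorem 4 of [6] gives existence for every admissible $\Phi$, assuming pseudomonotonicity in the sense of Brézis. Corollary 1 concerns one suitably chosen bifunction, which need not be monotone. For that bifunction, it gives existence, uniqueness, and stability without pseudomonotonicity of $T$.

**Remark 3.** By Theorem 2, the mapping $A$ in Theorem 3 cannot in general be monotone. Three other features of Theorem 3 are also necessary.

*The regularization cannot be omitted.* Let $K=\mathbb R^2_+$ and $T(x_1,x_2)=(x_2,x_1)$. Take $x=(1,0)$, $y=(1,s)$, and $r=1+s/\varepsilon$. By (3), monotonicity at the points $rx$ and $y$ requires $0\le s^2(-1/\varepsilon+\varepsilon+rL)$, where $L$ is the Lipschitz constant of $A$. Letting $s\to0$ gives $L\ge1/\varepsilon-\varepsilon$.

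*The correction must depend on $T$.* On $\mathbb R^n_+$, suppose that one $A$ works with $\varepsilon=1/2$ for all $T=e_ie_j^{\top}+e_je_i^{\top}$, $i\ne j$. Then $\langle Ae_i,e_j\rangle+\langle Ae_j,e_i\rangle\le-1$. Summing over $i<j$ gives $\max_i\|Ae_i\|\ge(n-1)/(2\sqrt n)$.

*Linearity is needed.* Let $K=\mathbb R^2$, and let $u_1,\dots,u_6$ be consecutive vertices of a regular hexagon on the unit circle. Choose a smooth function $a$ on the circle, with values in $[1,16]$, equal alternately to $1$ and $16$ at these vertices. The mapping $F(ru)=ra(u)u$ is Lipschitz and positively homogeneous, and $\langle Fx,x\rangle\ge\|x\|^2$. If $G=F+A$ were monotone with $A$ workless, homogeneity would give
$$\langle Gu_k,u_{k+1}\rangle+\langle Gu_{k+1},u_k\rangle\le2\sqrt{a(u_k)a(u_{k+1})}=8.$$
Since $u_{k-1}+u_{k+1}=u_k$, summation over $k$ would give $51\le48$.

## 5. Discussion

For bounded linear operators in Hilbert spaces, strong copositivity is exactly strong monotonicity up to a workless term. In separable spaces, the correction can satisfy all the hypotheses of [6]. In every Hilbert space, it can instead be Lipschitz, with a bound depending only on $\|T\|$ and the copositivity constant. The two requirements cannot always be met together.

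The correction preserves the equation $\langle Fx,x\rangle=0$, but it changes the inequality in (1). A solution of the corrected problem therefore need not solve the problem with $\Phi=0$.

Two questions remain open. Our compactness argument gives no explicit upper bound for $L(\varepsilon)$, and we do not know whether the lower bound of order $1/\varepsilon$ is sharp. We also do not know whether a controlled admissible correction exists for every strongly copositive operator on the particular cone $\ell^2_+$.
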